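# A short proof of optimal detection of weak positive dependence between two mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Cai & Li (2014) derived a detection boundary for weak positive dependence between two mixtures with stochastically ordered components, and proposed a bivariate higher criticism test to attain it. This paper gives a short, self-contained proof of their optimality theorem. Jensen's inequality reduces the lower bound to a single integral, Doob's inequality controls the type I error, and one exchange of suprema shows that the detectable and undetectable regions meet. The original power statement needs one correction: the hypothesis that the null and non-null components differ must be made quantitative. A counterexample is given, and the corrected hypothesis is shown to be necessary as well as sufficient.

*Keywords:* Detection boundary; Hellinger distance; Higher criticism

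## 1 Introduction

When two studies test the same $n$ genes, one may ask whether their signals overlap more than chance predicts. Zhao, Cai & Li (2014), hereafter ZCL, model the test statistics as independent, identically distributed pairs $(U_i,V_i)$ with latent indicators $X_i\sim Ber(\pi_U)$ and $Y_i\sim Ber(\pi_V)$. Given the indicators, $U_i$ and $V_i$ are independent, with

$$
\begin{aligned}
U_i\mid X_i=0&\sim F_0^U, & U_i\mid X_i=1&\sim F_n^U,\\
V_i\mid Y_i=0&\sim F_0^V, & V_i\mid Y_i=1&\sim F_n^V.
\end{aligned}\tag{1}
$$

Writing $\epsilon=\Pr(X_i=Y_i=1)$, the problem is to test

$$
H_0:\epsilon=\pi_U\pi_V\quad\text{vs.}\quad H_A:\epsilon=\pi_U\pi_V+\delta \tag{2}
$$

for a small $\delta>0$. Throughout, $k$ stands for $U$ or $V$. The marginals $F_k=(1-\pi_k)F_0^k+\pi_kF_n^k$ are the same under both hypotheses. The laws of one pair under $H_0$ and $H_A$ are

$$
P=F_U\otimes F_V,\qquad Q=P+\delta\,(F_n^U-F_0^U)\otimes(F_n^V-F_0^V).\tag{3}
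$$

The main result of ZCL is their Theorem 3. Under stochastic ordering, the region where every test fails (their Theorem 1) and the region where their test succeeds (their Theorem 2) fill the parameter space up to a common boundary.

This paper reproves all three theorems and determines the nondegeneracy condition that the second one needs. Section 2 reviews earlier work, Section 3 defines the test, and Section 4 states the results. Section 5 treats estimated marginals, and Section 6 is a discussion. The whole proof of the main theorem is in Sections 7–9. Sections 10 and 11 prove the two supplementary results and are not needed for it.

## 2 Previous work

The proof in ZCL splits a Hellinger integral into nine pieces and studies the power in four quadrants. It then compares the two regions in four cases, the first of which has seven subcases. For the type I error it quotes an almost sure bound of Einmahl & Mason (1985); the exact null limit is due to Einmahl (1996). The proof below does not split the Hellinger integral, compares the regions without cases, and quotes no empirical process theorem. The journal version (Zhao, Cai & Li 2017) states corresponding results for the data-adaptive statistic when $\pi_U,\pi_V\le n^{-1/2}$. All theorem and equation numbers attributed to ZCL refer to the 2014 text.

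Several ingredients are borrowed. Higher criticism, and its analysis at one well-chosen threshold, come from Donoho & Jin (2004). The quantile scale and the use of Laplace's method on the Hellinger distance come from Cai & Wu (2014). Lemma 1 below is essentially theirs, and versions of it appear in ZCL. Kotekal (2021) recast that approach in terms of large deviations. The Chebyshev criterion in Section 9 has the form used by Gao & Ma (2021). Iterating Doob's inequality is the idea of Cairoli (1970), and dyadic blocking is standard for weighted empirical processes. The main simplifications here are the reduction in Section 8 and the identity in Section 9.1.

## 3 Oracle test statistic

Let $S_k=1-F_k$ and $\hat S_{UV}(u,v)=n^{-1}\sum_iI(U_i\ge u,V_i\ge v)$. Define

$$
T_n=\sup_{u,v}\frac{n^{1/2}\,|\hat S_{UV}(u,v)-S_U(u)S_V(v)|}{[S_U(u)S_V(v)\{1-S_U(u)S_V(v)\}]^{1/2}},\tag{4}
$$

where the supremum is over points with a positive denominator. The statistic of ZCL is $\mathcal D_n=(\log n)^{-1/2}T_n$, and their test is

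$$
\text{reject }H_0\text{ when }T_n>\log n.\tag{5}
$$

## 4 Asymptotic theory

### 4.1 Asymptotic testing framework

The calibration is

$$
\pi_k=n^{-\beta_k},\qquad \delta=n^{-\beta},\qquad 1/2<\beta<1,\qquad 0<\beta_k\le\beta.\tag{6}
$$

The value $\beta_k=0$ cannot occur, because $\epsilon\le\pi_U\wedge\pi_V$. A sequence of tests *succeeds* if the sum of its type I and type II errors tends to zero. It is *powerless* if this sum tends to one.

### 4.2 Assumptions

For $a\ge\log_n2$, call $u_k^-(a)=(F_0^k)^{-1}(n^{-a})$ and $u_k^+(a)=(F_0^k)^{-1}(1-n^{-a})$ the points at depth $a$. The first two assumptions are those of ZCL.

**Assumption 1** *The distributions $F_0^k$ and $F_n^k$ have continuous densities $f_0^k$ and $f_n^k$.*

**Assumption 2** *The likelihood ratios $L_k=dF_n^k/dF_0^k=f_n^k/f_0^k$ satisfy $L_k\{u_k^\pm(a)\}=n^{\alpha_k^\pm(a)+o(1)}$, uniformly in $a\ge\log_n2$, for some real-valued functions $\alpha_k^\pm$.*

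In particular, for large $n$ both densities are positive at every quantile of $F_0^k$, so the quantile function is continuous. Each $\alpha_k^\pm$ is then a locally uniform limit of continuous functions on $(0,\infty)$, and so is continuous. The essential suprema in ZCL are therefore ordinary suprema.

ZCL also assume $F_n^k\ne F_0^k$. The power statement, and only that statement, needs the following quantitative version.

**Assumption 3** *The distances $\kappa_k=\sup_u|F_n^k(u)-F_0^k(u)|$ satisfy $\kappa_k=n^{-o(1)}$.*

Section 4.4 shows that this is automatic outside one degenerate case, and that it cannot be weakened.

### 4.3 Optimality

Put $\alpha_k=\alpha_k^-\vee\alpha_k^+$, and for $a,b>0$ define

$$
\begin{aligned}
m_k(a)&=\alpha_k(a)-a, & r_k(a)&=a\wedge\{\beta_k-m_k(a)\},\\
e(a,b)&=1-\beta+m_U(a)+m_V(b), & z(a,b)&=1-r_U(a)-r_V(b).
\end{aligned}
$$

Informally, depth $a$ has mass $n^{m_k}$ under $F_n^k$ and mass $n^{-r_k}$ under $F_k$. Thus $H_0$ puts about $n^z$ pairs at depths $(a,b)$, and $H_A$ adds about $n^e$ doubly non-null pairs there.

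The *undetectable region* is given by

$$
1-2\beta+0\vee\sup_{a>0}\{2m_k(a)+r_k(a)\}<0,\qquad k=U,V,\tag{7}
$$

$$
\Lambda:=\sup_{a,b>0}\{e\wedge(2e-z)\}<0.\tag{8}
$$

Since $m_k+r_k=\alpha_k\wedge\beta_k$, these are conditions (6)–(8) of ZCL. Their printed (8) contains a stray "$0\,\vee$" that makes it unsatisfiable. It is omitted here, as in the journal version.

**Theorem 1 (Undetectable region)** *Under Assumptions 1 and 2, if $\Lambda<0$ then every sequence of tests is powerless.*

Next define

$$
p_k^\pm(x)=\sup_{a\ge x}\{\alpha_k^\pm(a)-a\},\qquad q_k^\pm(x)=(-x)\vee p_k^\pm(x),\qquad
\psi_k(x)=q_k^+(x)+\frac{x\wedge\{\beta_k-p_k^+(x)\}}2 .
$$

With suprema over $x,y>0$ such that $x+y<1$, let

$$
\begin{aligned}
\Gamma_1&=\tfrac12-\beta+\sup\{\psi_U(x)+\psi_V(y)\},\\
\Gamma_2&=\tfrac12-\beta+\sup\{q_U^-(x)+\psi_V(y)\},\\
\Gamma_3&=\tfrac12-\beta+\sup\{\psi_U(x)+q_V^-(y)\},\\
\Gamma_4&=\tfrac12-\beta+\sup\{q_U^-(x)+q_V^-(y)+\tfrac12(x\wedge y\wedge\beta_U\wedge\beta_V)\}.
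\end{aligned}\tag{9}
$$

The *detectable region* is the set where some $\Gamma_j$ is positive. These are conditions (10)–(13) of ZCL.

**Theorem 2 (Detectable region)** *Under Assumptions 1–3, test (5) succeeds throughout the detectable region.*

**Theorem 3 (Optimality)** *Suppose that Assumptions 1 and 2 hold and that $F_n^k\le F_0^k$ for $k=U,V$. Let*

$$
\beta^*=\frac12+\sup_{a,b>0}\left[m_U(a)+m_V(b)+\frac{1\wedge\{r_U(a)+r_V(b)\}}2\right].\tag{10}
$$

*Then the detectable region is $\{\beta<\beta^*\}$ and the undetectable region is $\{\beta>\beta^*\}$. Hence every test is powerless when $\beta>\beta^*$, and under Assumption 3 test (5) succeeds when $\beta<\beta^*$.*

### 4.4 Implications

The original power calculation replaces $|n^{-x}-n^{p+o(1)}|$ by $n^{(-x)\vee p+o(1)}$. This can fail when $p=-x$, and that tie is the only place where Assumption 3 is used below. The next result shows that no proof can avoid the assumption.

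**Proposition 1** *Let the components of $U$ satisfy Assumptions 1 and 2.*

*(a) They satisfy Assumption 3 unless $\alpha_U^-$ and $\alpha_U^+$ both vanish on some interval $(0,a_0)$.*

*(b) Suppose that they violate Assumption 3. Take $F_0^V=N(0,1)$ and $F_n^V=N\{(2\log n)^{1/2},1\}$. Then there are $\beta,\beta_U,\beta_V$ with $\Gamma_1>0$ for which test (5) is powerless along a subsequence.*

*(c) The failure in (b) can occur with distinct, stochastically ordered components, in a problem where another test succeeds.*

Thus Theorem 2 holds for given components of $U$, over all parameter values and all $V$ satisfying Assumptions 1–3, exactly when $\kappa_U=n^{-o(1)}$. For the usual shift from $N(0,1)$ to $N\{(2\theta\log n)^{1/2},1\}$ with $\theta>0$, one has $\alpha^\pm(a)=\pm2(a\theta)^{1/2}-\theta$, so Assumption 3 holds by (a).

Theorem 4 of ZCL, on ordering in unknown directions, follows under the same assumptions. A sign change exchanges $\alpha_k^-$ and $\alpha_k^+$ and leaves $\beta^*$ unchanged. A union bound controls the type I error over the four choices of signs.

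## 5 Data-adaptive test statistic

Let $\hat T_n$ be (4) with each $S_k$ replaced by the empirical survival function $\hat S_k$, and with the supremum taken over $U_{(1)}<u\le U_{(n)}$ and $V_{(1)}<v\le V_{(n)}$.

**Theorem 4** *Let $\log n\le c_n=n^{o(1)}$. Under Assumptions 1–3, the test that rejects when $\hat T_n>c_n$ succeeds if $\Gamma_1>0$. Under stochastic ordering it therefore attains the boundary (10).*

This covers the critical value of Zhao, Cai & Li (2017), without their restriction $\beta_k\ge1/2$.

## 6 Discussion

The two regions meet because they express the same two requirements. At some pair of depths the added count $n^e$ must be large, and it must exceed the null fluctuation $n^{z/2}$. The Hellinger distance records this as $e\wedge(2e-z)>0$, and the test records it as $e\wedge(e-z/2)>0$. As in ZCL, nothing is claimed at $\beta=\beta^*$.

## SUPPLEMENTARY MATERIAL

## 7 Lemmas

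Write $\int g\,dF_n^k=\int_0^1(gL_k)\{(F_0^k)^{-1}(t)\}\,dt$. Substitute $t=n^{-a}$ for $t\le1/2$ and $t=1-n^{-a}$ for $t>1/2$. By Assumption 2, uniformly over $g\ge0$,

$$
\int g\,dF_n^k=n^{o(1)}\sum_\pm\int_{\log_n2}^\infty g\{u_k^\pm(a)\}\,n^{\alpha_k^\pm(a)-a}\,da.\tag{11}
$$

**Lemma 1** *(i) Let $\varphi$ be continuous and bounded above on a half-line or a quadrant. If $\int n_0^\varphi<\infty$ for some $n_0>1$, then $\int n^\varphi=n^{\sup\varphi+o(1)}$.*

*(ii) Under Assumptions 1 and 2, $\sup m_k=0$, and $\int_0^\infty n_0^{m_k}<\infty$ for all large $n_0$. For fixed $x>0$,*

$$
F_n^k\{u_k^-(x)\}=n^{p_k^-(x)+o(1)},\qquad 1-F_n^k\{u_k^+(x)\}=n^{p_k^+(x)+o(1)}.
$$

*Proof.* (i) For the upper bound, use $n^\varphi\le(n/n_0)^{\sup\varphi}n_0^\varphi$ for $n\ge n_0$. For the lower bound, integrate over $\{\varphi>\sup\varphi-c\}$, which has positive measure for each $c>0$.

(ii) Take $g=1$ in (11). If $m_k$ were positive somewhere, continuity would make the right side diverge, so $m_k\le0$. This bound and the same identity at $n=n_0$ give the integrability. Part (i) then gives $1\le n^{\sup m_k+o(1)}$, so $\sup m_k=0$. For the tails, take $g$ to be their indicators and apply (i). □

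**Lemma 2** *Under $H_0$, $T_n=O_P\{(\log n)^{7/8}\}$.*

*Proof.* The points $(\xi_i,\eta_i)=(S_U(U_i),S_V(V_i))$ are independent and uniform on the unit square. Let $N(s,t)$ count those in $[0,s]\times[0,t]$. Almost surely,

$$
T_n=\sup_{0<st<1}\frac{|N(s,t)-nst|}{\{nst(1-st)\}^{1/2}}.\tag{12}
$$

Put $W=|N-nst|/(nst)^{1/2}$ and $Z=\sup W$. For $st\le1/2$ the ratio in (12) is at most $2^{1/2}Z$. For $st>1/2$, count instead the complement of $[0,s]\times[0,t]$. It is the disjoint union of $(s,1]\times[0,1]$ and $[0,s]\times(t,1]$, each anchored at a corner of the square and of area at most $1-st$. The ratio is then at most $2^{1/2}(Z'+Z'')$, where $Z'$ and $Z''$ are copies of $Z$ computed from reflected samples. So it suffices to bound $Z$.

Let $\tau=n^{-1}(\log n)^{-3/2}$. The set $\{st<\tau\}$ has area $\tau\{1+\log(1/\tau)\}=o(1/n)$. With probability tending to one it contains no sample point, and then $W\le1$ on it.

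For the remaining set, let $M(s,t)=N(s,t)/(nst)-1$. For each $t$, this is a martingale as $s$ decreases, with respect to $\sigma(\xi_i\vee s,\eta_i:i\le n)$. The filtration does not depend on $t$, so $\sup_{t\ge t_0}|M(s,t)|$ is a submartingale. Apply Doob's $L^4$ inequality in $s$ and then, symmetrically, in $t$. With $\mu=ns_0t_0$,

$$
E\sup_{s\ge s_0,\,t\ge t_0}M(s,t)^4\le(4/3)^8\,E\,M(s_0,t_0)^4\le(4/3)^8\,\frac{\mu+3\mu^2}{\mu^4},
$$

where the last step bounds a binomial fourth central moment. On the block $[s_0,2s_0]\times[t_0,2t_0]$ one has $W\le2\mu^{1/2}|M|$, so $E\sup W^4\le C(1+1/\mu)$ there.

The set $\{st\ge\tau\}$ is covered by $O\{(\log n)^2\}$ dyadic blocks, each with $1/\mu\le4(\log n)^{3/2}$. Summing gives $E\sup_{st\ge\tau}W^4=O\{(\log n)^{7/2}\}$, and Markov's inequality finishes the proof. □

## 8 Proof of Theorem 1

Let $w_k=dF_n^k/dF_k$. Since $F_n^k-F_k=(1-\pi_k)(F_n^k-F_0^k)$, equation (3) gives

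$$
\frac{dQ}{dP}=1+\delta'(w_U-1)(w_V-1),\qquad \delta'=\frac{\delta}{(1-\pi_U)(1-\pi_V)}\sim n^{-\beta}.
$$

Under $P$, the variables $w_U$ and $w_V$ are independent and nonnegative, with mean one.

The function $h(t)=t^2/(1+t)$ is increasing and convex on $[0,\infty)$, and $h(t)\le t\wedge t^2\le2h(t)$. If $w\ge0$ has mean one and $c\ge0$, then $|w-1|\le w\vee1$ and Jensen's inequality give

$$
E\,h(c|w-1|)\le E\,h(cw)+h(c)\le2E\,h(cw).
$$

Apply this to $w_U$ given $w_V$, and then to $w_V$ given $w_U$. Since $\{(1+t)^{1/2}-1\}^2\le|t|\wedge t^2$ for $t\ge-1$,

$$
H^2:=E_P\{(dQ/dP)^{1/2}-1\}^2\le8E_P\,h(\delta'w_Uw_V)\le8\delta'\iint(1\wedge\delta'w_Uw_V)\,dF_n^U\,dF_n^V .
$$

At depth $a$, uniformly in $a$,

$$
w_k\le\frac{L_k}{1-\pi_k}\wedge\frac1{\pi_k}\le n^{m_k(a)+r_k(a)+o(1)}.
$$

Thus $\delta'w_Uw_V\le n^{e-z+o(1)}$ at depths $(a,b)$, and (11) gives

$$
nH^2\le n^{o(1)}\int_0^\infty\!\!\int_0^\infty n^{e\wedge(2e-z)}\,da\,db=n^{\Lambda+o(1)}\to0.
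$$

Lemma 1 applies here because the exponent is at most $1+m_U(a)+m_V(b)$. The total variation distance between $P^n$ and $Q^n$ is at most $(nH^2)^{1/2}$, so every test is powerless. □

## 9 Proof of Theorem 2

The type I error vanishes by Lemma 2. For the power, one quadrant $R=[u,\infty)\times[v,\infty)$, depending on $n$, is enough. Write $\Delta_k=F_0^k-F_n^k$ and

$$
\rho=P(R)=S_U(u)S_V(v),\qquad\sigma^2=\rho(1-\rho),\qquad d=Q(R)-P(R)=\delta\,\Delta_U(u)\Delta_V(v).
$$

Suppose that, for some constants $q$ and $r\le1$,

$$
|d|\ge n^{q-\beta+o(1)},\qquad\sigma^2\le n^{-r+o(1)},\qquad\gamma:=\tfrac12-\beta+q+\tfrac r2>0.\tag{13}
$$

Then both $n^{1/2}|d|/\sigma$ and $n|d|$ are at least $n^{\gamma+o(1)}$. Under $H_A$, the variable $\hat S_{UV}(u,v)-\rho$ has mean $d$ and variance at most $(\sigma^2+|d|)/n=o(d^2)$. By Chebyshev's inequality it equals $d\{1+o_P(1)\}$. Hence $T_n\ge n^{\gamma/2}$ with probability tending to one. It remains to arrange (13).

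Lemma 1 gives $q_k^-\le0$ and $\psi_k(x)\ge-x$. Letting $x\downarrow0$ or $y\downarrow0$ in $\Gamma_1$ therefore shows that

$$
\Gamma_2\vee\Gamma_3\le\Gamma_1.\tag{14}
$$

So only $\Gamma_1$ and $\Gamma_4$ need to be considered.

Suppose that $\Gamma_1>0$, and fix $(x,y)$ witnessing this. If $p_U^+(x)\ne-x$, take $u=u_U^+(x)$. By Lemma 1,

$$
|\Delta_U(u)|=n^{q_U^+(x)+o(1)},\qquad S_U(u)\le n^{-[x\wedge\{\beta_U-p_U^+(x)\}]+o(1)}.
$$

Using $\sigma^2\le S_U(u)S_V(v)$, this coordinate contributes $\psi_U(x)$ to $q+r/2$.

If $p_U^+(x)=-x$, then $\psi_U(x)=-x/2$. In that case take $u$ to maximize $|\Delta_U|$. Assumption 3 and $S_U\le1$ give a contribution of zero to both $q$ and $r$, which improves on $\psi_U(x)$. Choose $v$ by the same rule. Then (13) holds with $r\le x+y<1$.

Finally suppose that $\Gamma_4>0$, which cannot happen under stochastic ordering. At a witnessing point $(x,y)$, the inequality $\beta>1/2$ forces $q_U^-(x)>-x$ and $q_V^-(y)>-y$. Take $u=u_U^-(x)$ and $v=u_V^-(y)$. Lemma 1 gives the first part of (13) with $q=q_U^-(x)+q_V^-(y)$. Also

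$$
\sigma^2\le F_U(u)+F_V(v)\le n^{-x}+\pi_U+n^{-y}+\pi_V,
$$

so (13) holds with $r=x\wedge y\wedge\beta_U\wedge\beta_V$. □

### 9.1 Proof of Theorem 3

Stochastic ordering and Lemma 1 give $p_k^-(x)\le-x\le p_k^+(x)$. Hence

$$
q_k^-(x)=-x,\qquad q_k^+(x)=p_k^+(x)=\sup_{a\ge x}m_k(a).
$$

In particular $\Gamma_4\le1/2-\beta<0$. By (14), the detectable region is $\{\Gamma_1>0\}$.

The undetectable region is $\{\Lambda<0\}$, because (8) implies (7). To see this, let $b$ vary so that $m_V(b)\to0$. Since $r_V>0$ and $m_U+r_U\le\beta_U\le\beta$, for every $a$,

$$
\Lambda\ge(1-\beta+m_U)\wedge(1-2\beta+2m_U+r_U)=1-2\beta+2m_U+r_U .
$$

The same holds for $V$, and $1-2\beta<0$.

It remains to compare $\Gamma_1$ with $\Lambda$. The map $p\mapsto p+\{x\wedge(\beta_k-p)\}/2$ is continuous and increasing, so it commutes with suprema. Therefore

$$
\psi_k(x)=\sup_{a\ge x}\Big\{m_k(a)+\frac{x\wedge r_k(a)}2\Big\}.
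$$

Insert this in $\Gamma_1$ and take the supremum over $(x,y)$ first. Subject to $0<x\le a$, $0<y\le b$ and $x+y<1$, the supremum of $(x\wedge r_U)+(y\wedge r_V)$ is $1\wedge(r_U+r_V)$. The upper bound is clear, and it is approached along $(x,y)=t(r_U,r_V)$ with $t<1$, since $0<r_U\le a$ and $0<r_V\le b$. Thus

$$
\Gamma_1=\beta^*-\beta=\sup_{a,b>0}\{e\wedge(e-z/2)\},\qquad\text{while}\qquad\Lambda=\sup_{a,b>0}\{e\wedge2(e-z/2)\}.
$$

For real numbers $A$ and $B$, the number $A\wedge2B$ lies between $A\wedge B$ and $2(A\wedge B)$. So $\Lambda$ lies between $\Gamma_1$ and $2\Gamma_1$, and both $\Lambda$ and $\Gamma_1$ have the sign of $\beta^*-\beta$. Theorems 1 and 2 give the last assertion. □

## 10 Proof of Proposition 1

(a) Suppose that $\alpha_U^\pm(a)\ne0$ for one of the signs. The interval between $u_U^\pm(a)$ and $u_U^\pm(a+\log_n2)$ has probability $n^{-a}/2$ under $F_0^U$. By continuity, it has probability $n^{\alpha_U^\pm(a)-a+o(1)}$ under $F_n^U$. Hence $\kappa_U\ge n^{-a}/8$ for large $n$. If such $a$ can be taken arbitrarily small, Assumption 3 follows.

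(b) Work along a subsequence on which $\kappa_U\le n^{-c}$, where $0<c\le1$. Take $\beta=1-c/3$ and $\beta_U=\beta_V=1-c/2$. Here $\alpha_V^+(b)=2b^{1/2}-1$, so $\psi_V(\beta_V)=\beta_V/2$. Letting $x\downarrow0$ gives $\Gamma_1\ge c/12>0$.

Couple the hypotheses as follows. Generate a sample under $H_0$, taking $U_i$ to be the upper $\omega_i$-quantile of its component, where the $\omega_i$ are independent uniform variables. Using independent randomization, switch $X_i$ so as to move probability $\delta$ from $(X_i,Y_i)=(0,1)$ to $(1,1)$, and probability $\delta$ from $(1,0)$ to $(0,0)$. Keep $V_i$, and recompute $U_i$ from the same $\omega_i$. This gives a sample under $H_A$, marked by primes.

In the notation of Lemma 2, both $\xi_i$ and $\xi_i'$ lie in $J_i=[\omega_i-n^{-c},\omega_i+n^{-c}]$. Each index is switched with probability $2\delta$, independently of $\omega_i$, and $n\delta=n^{c/3}$. By union bounds, the following hold with probability tending to one:

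- the intervals $J_i$ of the switched indices are disjoint;
- every switched index has $3n^{-c}\le\omega_i\le1-3n^{-c}$;
- $\xi_i\eta_i\ge\tau$ for all $i$.

On this event $|N'-N|\le1$ everywhere. Moreover, $N'(s,t)\ne N(s,t)$ requires $s\in J_i$ and $t\ge\eta_i$ for some switched $i$. Then $st\ge\xi_i\eta_i/2\ge\tau/2$ and $1-st\ge2n^{-c}\ge\tau/2$, so $st(1-st)\ge\tau/4$. By (12) and Lemma 2,

$$
T_n'\le T_n+2(n\tau)^{-1/2}=T_n+2(\log n)^{3/4}=o_P(\log n).
$$

So test (5) is powerless along the subsequence.

(c) Take $F_0^U=N(0,1)$ and $f_n^U=f_0^U\{1-\tfrac12\sin(2\pi nF_0^U)\}$. Assumptions 1 and 2 hold with $\alpha_U^\pm=0$, and

$$
0\le F_0^U-F_n^U=\frac{1-\cos(2\pi nF_0^U)}{4\pi n}\le\frac1n .
$$

The argument for (b) applies to the whole sequence, with $c=1$, $\beta=2/3$ and $\beta_U=\beta_V=1/2$. Thus test (5) is powerless.

However, the set $R=\{f_n^U>f_0^U\}\times[(2\log n)^{1/2},\infty)$ has $P(R)=O(n^{-1/2})$ and $Q(R)-P(R)\sim n^{-2/3}/(4\pi)$. The number of pairs in $R$ has standard deviation $O(n^{1/4})$ under both hypotheses, while its means differ by order $n^{1/3}$. Thresholding this count midway between the means gives a test that succeeds. □

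## 11 Proof of Theorem 4

Under $H_0$, the points $(\hat S_U(U_i),\hat S_V(V_i))$ form the set $\{(j/n,\Pi(j)/n):j\le n\}$ for a uniform random permutation $\Pi$. The statistic $\hat T_n$ is (12) for these points, with $s$ and $t$ restricted to multiples of $1/n$. The proof of Lemma 2 applies, with block corners of the form $(2^j/n,2^l/n)$, because the four facts it uses remain true:

1. Reversing either ranking preserves the law of the points.
2. At most $n^2\tau(1+\log n)=o(n)$ grid points have $st<\tau$, and each is occupied with probability $1/n$.
3. For every $t$, the average $N(j/n,t)/j=j^{-1}\sum_{i\le j}I\{\Pi(i)\le nt\}$ is a martingale as $j$ decreases, with respect to $\sigma\{\Pi(i):i>j\}$. The same holds with the coordinates exchanged.
4. The hypergeometric count $N(s_0,t_0)$ has fourth central moment at most $\mu+3\mu^2$. Indeed, a continuous convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding 1963, Theorem 4).

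Hence $\hat T_n=o_P(\log n)$ under $H_0$.

Under $H_A$, use the quadrant chosen in Section 9 for $\Gamma_1>0$. It satisfies $\rho\le n^{-r+o(1)}$, so $n^{1/2}|d|/\rho^{1/2}\ge n^{\gamma+o(1)}$. Also $nS_k\ge n|d|\to\infty$ at the chosen thresholds. Chebyshev's inequality gives

$$
\hat S_U\hat S_V=\rho\,\big[1+O_P\{(nS_U)^{-1/2}+(nS_V)^{-1/2}\}\big].
$$

This equals $\rho\{1+o_P(1)\}$, and it differs from $\rho$ by $O_P\{(\rho/n)^{1/2}\}=o_P(|d|)$. Hence $\hat S_{UV}-\hat S_U\hat S_V=d\{1+o_P(1)\}$. Whenever this difference is nonzero, $(u,v)$ lies in the range defining $\hat T_n$. Therefore $\hat T_n\ge n^{\gamma/2}>c_n$ with probability tending to one. □

## References

Cai, T. T. & Wu, Y. (2014), 'Optimal detection of sparse mixtures against a given null distribution', *IEEE Transactions on Information Theory* **60**(4), 2217–2232.

Cairoli, R. (1970), 'Une inégalité pour martingales à indices multiples et ses applications', *Séminaire de Probabilités IV*, Lecture Notes in Mathematics **124**, 1–27.

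Donoho, D. & Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *The Annals of Statistics* **32**(3), 962–994.

Einmahl, J. H. J. (1996), 'Extension to higher dimensions of the Jaeschke–Eicker result on the standardized empirical process', *Communications in Statistics – Theory and Methods* **25**(4), 813–822.

Einmahl, J. H. J. & Mason, D. M. (1985), 'Bounds for weighted multivariate empirical distribution functions', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **70**(4), 563–571.

Gao, C. & Ma, Z. (2021), 'Testing equivalence of clustering', *The Annals of Statistics* **49**(1), 407–429.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* **58**(301), 13–30.

Kotekal, S. (2021), 'Statistical limits of sparse mixture detection', arXiv:2104.02507.

Zhao, S. D., Cai, T. T. & Li, H. (2014), 'Optimal detection of weak positive dependence between two mixture distributions', arXiv:1412.2149, version of December 2014.

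Zhao, S. D., Cai, T. T. & Li, H. (2017), 'Optimal detection of weak positive latent dependence between two sequences of multiple tests', *Journal of Multivariate Analysis* **160**, 169–184.
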